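# The Price of Distribution-Dependent Weights in the Compression Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Distribution-Dependent Weighted Union Bound (DDWUB) of Oneto and Ridella divides the confidence among finitely many hypotheses according to their true risks. Its authors proposed to reach infinite hypothesis spaces by using it inside the compression bound, where each hypothesis is built from $k$ of the $n$ samples. We determine how far this proposal can go for binary classification, Clopper–Pearson bounds, and a fixed confidence level. We consider weights that sum to at most one and satisfy the monotonicity condition of DDWUB: no hypothesis loses weight when the risk of another one grows. For every fixed $k\ge2$, the uncorrected bound can fail with probability tending to one. It becomes valid if all weights are multiplied by $e^{-\Lambda}$, and the smallest $\Lambda$ that always works is $(1+o(1))\,k\ln\ln(n/k)$ as $n/k\to\infty$, uniformly in $k\geq2$. If the weights also treat the hypotheses symmetrically, then for fixed $k\ge2$ the smallest $\Lambda$ is $(k-1)\ln\ln\ln n+O(1)$. In all our lower bounds, the offending hypothesis has zero training error.

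**Keywords:** weighted union bound; distribution-dependent weights; sample compression; lower bounds; statistical learning theory

## 1. Introduction

A learner that picks one of $m$ hypotheses after seeing the data needs a risk bound that holds for all of them at once. The Union Bound provides one by giving each hypothesis a fraction $1/m$ of the allowed failure probability. Oneto and Ridella [1] observed that these fractions may depend on the true risks, and used this freedom to spend almost nothing on poor hypotheses. They singled out the extension to infinite spaces as probably the most important question left open. The first route they suggested is to insert their weights into the compression bound [2,3]. This paper determines the cost of that route.

Let $Z_1,\dots,Z_n$ be independent samples from a distribution $\mu$ on $\mathcal X\times\{-1,+1\}$. Fix $1\le k\le n/3$, let $\mathcal I$ be the family of $k$-subsets of $[n]=\{1,\dots,n\}$, and put $m=\binom nk$ and $N=n-k$. A permutation-invariant reconstruction map $\rho$ turns each subsample $Z_I$, $I\in\mathcal I$, into a classifier $h_I=\rho(Z_I)$. We write $R_I$ for its misclassification probability, $R=(R_I)_{I\in\mathcal I}$, and $\hat R_I$ for its error rate on the $N$ samples outside $I$. All given maps are assumed measurable.

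Let $\mathtt L$ and $\mathtt U$ be the Clopper–Pearson bounds for $N$ trials (Appendix A), and let $\delta\in(0,1)$. The compression bound [2,3,5] states that
$$\mathbb P\{R_I\le \mathtt U(\hat R_I,\delta/m)\ \ \forall I\in\mathcal I\}\ge1-\delta .$$
Its penalty $\ln m$ is of order $k\ln(n/k)$. The proposal of [1] is to replace $1/m$ by a weight $f_I(R)$.

**Definition 1.** Functions $f_I:[0,1]^{\mathcal I}\to[0,1]$, $I\in\mathcal I$, are *monotone weights* if $\sum_I f_I(r)\le1$ for every $r$, and $f_I$ is nondecreasing in $r_J$ for every $J\neq I$. They are *symmetric* if $f_I(r)=F(r_I;(r_J)_{J\ne I})$ for a single function $F$ that is invariant under permutations of its last $m-1$ arguments.

Monotonicity is the hypothesis of [1, Lemma 6]. It makes DDWUB computable, because the unknown risks of the competitors can then be replaced by lower bounds. For fixed $\gamma\geq0$ and $\theta$, the weights used in [1],
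$$f_I(r)=\frac{e^{-\gamma\max[\theta,r_I]}}{\sum_{J\in\mathcal I}e^{-\gamma\max[\theta,r_J]}},\tag{1}$$
are monotone and symmetric.

In a finite class the true risks are constants. Here they are random: $R_J$ depends on $Z_J$, and these samples are also used to test $h_I$. The weight of $h_I$ may therefore be large exactly when its empirical error is misleading. We measure the correction that this requires.

**Definition 2.** The *price* $\Lambda_{\rm mon}(n,k,\delta)$ is the infimum of the numbers $\Lambda\ge0$ such that
$$\mathbb P\big\{R_I\le \mathtt U\big(\hat R_I,\,e^{-\Lambda}\delta f_I(R)\big)\ \ \forall I\in\mathcal I\big\}\ge1-\delta\tag{2}$$
for all $\mathcal X$, $\mu$, $\rho$, and monotone weights. The price $\Lambda_{\rm sym}(n,k,\delta)$ is defined likewise for symmetric monotone weights.

Since $\mathtt U(0,\alpha)=1-\alpha^{1/N}$, a price $\Lambda$ adds about $\Lambda/N$ to a small bound at zero empirical error.

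**Theorem 1.** *Fix $\delta\in(0,1)$.*

*(a) As $n/k\to\infty$, uniformly in $k\ge2$,*
$$\Lambda_{\rm mon}=(1+o(1))\,k\ln\ln(n/k).$$
*For fixed $k\ge2$, moreover, $\Lambda_{\rm mon}=k\ln\ln n+O(1)$.*

*(b) For fixed $k\ge2$, as $n\to\infty$,*
$$\Lambda_{\rm sym}=(k-1)\ln\ln\ln n+O(1).$$
*The $O(1)$ terms depend only on $k$ and $\delta$.*

Thus the proposal of [1] works for every choice of monotone weights, at a price far below $\ln m$. However, no correction independent of $n$ covers the whole class, even under symmetry.

In [1, Corollary 2] the weights are positive and sum to exactly one. Under that convention, part (b) is unchanged, and so is the first formula of (a) when $k\to\infty$. For fixed $k$, our proofs then place the coefficient of $\ln\ln n$ between $k-1$ and $k$.

Weighted compression bounds are known for priors on index sets and messages [6]. There the weight of $h_I$ does not depend on the samples outside $I$, so no correction is needed. For unrestricted choices of the compression set, the logarithmic penalty cannot be removed [3,7].

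The closest results concern *stable* compression, where deleting unused samples leaves the selected hypothesis unchanged. Stability removes the logarithm [8,9], leads to sharp risk estimates [10,11], and has a randomized version [12]. Those bounds concern one selected hypothesis. Monotone weights obey a fractional form of stability, but (2) must hold for all hypotheses simultaneously. Theorem 1 shows that a dependence on $n$ then returns.

We borrow two ideas. The first is to compare the sample with a smaller one, as in [8,10] and, in combinatorial form, in [13,14]. The second is Shearer's entropy inequality [15], which controls this comparison.

Section 2 shows that the uncorrected bound fails. Section 3 determines the price of monotone weights, Section 4 determines that of symmetric weights, and Section 5 concludes. Known results, proofs, and technical lemmas are in Appendices A–C.

## 2. The Price of the Weights: Simplified Setting

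We begin with weights very close to (1). Fix $1\le t<k$. For each $t$-subset $T$ of $[n]$, apply (1) to the hypotheses whose compression set contains $T$, and then average over $T$:
$$f_I(r)=\binom nt^{-1}\sum_{T\subset I,\ |T|=t}\ \frac{e^{-\gamma\max[\theta,r_I]}}{\sum_{J\supset T}e^{-\gamma\max[\theta,r_J]}}.\tag{3}$$
These weights are positive and monotone, and they sum to one.

**Theorem 2.** *Let $1\le t<k\le n/3$ and $\alpha\in(0,1)$, and put*
$$S=\frac{\alpha}{4\cdot9^k}\left(\frac{t\ln(n/t)}{k}\right)^{k-t}.$$
*There exist $\mu,\rho,\gamma,\theta$ such that, for the weights (3) and with probability at least $(1-2e^{-n/18}-1/n)(1-e^{-S})$, some $h_I$ classifies all $n$ samples correctly and yet*
$$R_I>\mathtt U(\hat R_I,\alpha f_I(R)).$$
*For fixed $k$ and $\alpha$, one can take $\gamma=O(\ln n)$.*

The proof is given in Appendix B.

**Example 1.** Fix $k\ge2$ and take $t=1$ and $\alpha=\delta$. Then $S$ grows like $(\ln n)^{k-1}$. The uncorrected bound therefore fails, for an empirical risk minimizer, with probability tending to one. The value of $\gamma$ is far below the limit of order $\sqrt n$ imposed in [1].

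In this example, one sample names a region and $k-1$ further samples must come from that region. The resulting hypothesis errs on the rest of the region. If the region holds exactly $k-1$ samples, the hypothesis has no training errors and also no good competitors. A single unlikely event thus lowers its empirical error and raises its weight.

## 3. The Price of the Weights: General Setting

We now consider all monotone weights, in three steps:

- Lemma 1 bounds the sum of the conditional quantiles of the weights;
- Theorem 3 uses these quantiles to bound the price from above;
- Theorem 4 raises the coefficient $k-1$ of Example 1 to $k$.

Call a family $(w_I^A)$ of nonnegative variables, indexed by $I\in\mathcal I$ and $I\subseteq A\subseteq[n]$, a *stable weighting* if $w_I^A$ is a function of $Z_A$ and
$$\sum_{I\subseteq A}w_I^A\le1,\qquad w_I:=w_I^{[n]}\le w_I^A .$$
Monotone weights give a stable weighting with $w_I=f_I(R)$. To obtain $w_I^A$, evaluate $f_I$ after replacing $R_J$ by $1$ for every $J\not\subseteq A$.

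**Lemma 1.** *Let $(w_I^A)$ be a stable weighting and let each $x_I\ge0$ be a function of $Z_I$. For every $\lambda\in(0,1]$,*
$$\sum_{I}\mathbb E\Big[x_I\,\mathbb P\{w_I\ge x_I\mid Z_I\}^{\lambda}\Big]\le\lambda^{-k}.$$
*In particular, if $\beta\ge k$ and $\mathbb P\{w_I\ge x_I\mid Z_I\}\ge e^{-\beta}$ for all $I$, then $\sum_I\mathbb E x_I\le(e\beta/k)^k$.*

Markov's inequality would give $e^\beta$ in place of $(e\beta/k)^k$. This gain is the source of the iterated logarithm.

**Theorem 3.** *Let $1\le k\le n/3$. For all monotone weights, (2) holds with*
$$\Lambda=\ln2+k\ln\left(\frac ek\ln\frac{2m}\delta\right).$$

This value is at most $k\ln\ln(n/k)+O(k)$, with a constant depending only on $\delta$. Theorem 2 matches it to first order when $k$ and $n/k$ both grow. For fixed $k$ there is a gap, because one sample is spent on naming the region. Our second construction lets the weights recognize the regions from the pattern of good compression sets.

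**Theorem 4.** *For fixed $k\ge2$ and $\delta$, we have $\Lambda_{\rm mon}\ge k\ln\ln n-O(1)$.*

These three results, and with them Theorem 1(a), are proved in Appendix B.

### 3.1. From Theory to Practice

The unknown risks can be eliminated as in [1].

**Corollary 1.** *Let the weights be monotone and let $\Lambda$ be the value in Theorem 3 with $\delta/2$ in place of $\delta$. With probability at least $1-\delta$, every $I$ satisfies*
$$R_I\le\sup\Big\{r_I\in[0,1]:\ r_I\le\mathtt U\Big(\hat R_I,\tfrac12e^{-\Lambda}\delta f_I(r)\Big)\Big\},$$
*where $r_J=\mathtt L(\hat R_J,\delta/(2m))$ for $J\ne I$.*

Indeed, all the lower bounds hold with probability at least $1-\delta/2$. When they hold together with the bound of Theorem 3, monotonicity shows that $r_I=R_I$ is feasible.

## 4. What About Symmetric Weights?

Both constructions above exploit the way compression sets overlap. Symmetric weights cannot see these overlaps, and they can be assumed to follow the order of the risks.

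**Lemma 2.** *Symmetric monotone weights are pointwise dominated by symmetric monotone weights that are ordered, meaning that $r_I\le r_J$ implies $f_I(r)\ge f_J(r)$.*

For ordered weights, one hypothesis decides whether any hypothesis reaches a given weight unexpectedly.

**Lemma 3.** *Let $w_I=f_I(R)$ for ordered weights, and let $x,\beta>0$. Then*
$$\mathbb P\big\{\exists I:\ w_I\ge x\ \text{ and }\ \mathbb P\{w_I\ge x\mid Z_I\}<e^{-\beta}\big\}\le2^ke^{-\beta/2}.$$

We can therefore take a union bound over about $\log_2m$ dyadic values of the weight, instead of over $m$ hypotheses.

**Theorem 5.** *Let $1\le k\le n/3$ and $\beta=2\ln\big(2^{k+2}\lceil\log_2m\rceil/\delta\big)$. For all symmetric monotone weights, (2) holds with*
$$\Lambda=\ln4+k\ln(e\beta/k).\tag{4}$$
*For fixed $k\ge2$ and $\delta$, moreover, $\Lambda_{\rm sym}\le(k-1)\ln\ln\ln n+O(1)$.*

For fixed $\delta$, the value (4) is $O(k)$ as soon as $k\ge\ln\ln n$. It can replace the value of Theorem 3 in Corollary 1 when the weights are symmetric.

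**Example 2.** Let $\nu_I=|\{J:r_J\le r_I\}|$. The weights $f_I=1/(\nu_I(\nu_I+1))$ are symmetric and monotone, and have no parameters to tune. For fixed $k\geq2$ and $\delta$, a hypothesis whose true risk has rank $\nu$ pays at most $2\ln\nu+(k-1)\ln\ln\ln n+O(1)$ in place of $\ln m$.

The triple logarithm is necessary for the symmetric class as a whole.

**Theorem 6.** *For fixed $k\ge2$ and $\delta$, we have $\Lambda_{\rm sym}\ge(k-1)\ln\ln\ln n-O(1)$. This already holds for averages of the weights (1) over several values of $\theta$, with $\gamma$ unrestricted.*

The proofs are in Appendix B. Theorems 5 and 6 give Theorem 1(b).

## 5. Conclusions and Discussion

Monotone distribution-dependent weights can be used in the compression bound after a correction that grows very slowly with the sample size. For fixed $k\ge2$ and $\delta$, we determined this correction up to an additive constant, with and without symmetry. Symmetry is not needed in the finite setting of [1], but here it saves a further logarithm.

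Our lower bounds concern the worst weights in each class, and particular weights may cost less. Theorem 6, unlike Example 1, uses values of $\gamma$ above the limit of [1], so it does not settle the symmetric case under that limit. Our upper bounds cover (1) for fixed $\theta$. They do not directly cover a threshold computed from the smallest risk, since that choice can destroy monotonicity.

## Appendix A. Known Results

Let $B(s;r)=\mathbb P\{\mathrm{Bin}(N,r)\le s\}$, and define
$$\mathtt U(\hat r,\alpha)=\max\{r\in[0,1]:B(N\hat r;r)\ge\alpha\},\qquad \mathtt L(\hat r,\alpha)=1-\mathtt U(1-\hat r,\alpha).$$
Put $\pi_I=B(N\hat R_I;R_I)$. Given $Z_I$, the count $N\hat R_I$ is binomial, so the following applies.

**Theorem A1** ([4]; see also [5])**.** *For $\alpha\in[0,1]$, we have $R_I>\mathtt U(\hat R_I,\alpha)$ if and only if $\pi_I<\alpha$. Moreover, $\mathbb P\{\pi_I<x\mid Z_I\}\le x$ for all $x\geq0$.*

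Consequently, if each $x_I\geq0$ is a function of $Z_I$, then any weights $w_I$ satisfy
$$\mathbb P\{\exists I:\pi_I<\alpha w_I\}\le\mathbb P\{\exists I:w_I>x_I\}+\alpha\sum_I\mathbb Ex_I.\tag{A1}$$
With $\alpha=e^{-\Lambda}\delta$ and $w_I=f_I(R)$, the left side is the failure probability in (2).

## Appendix B. Proofs

A *$\lambda$-random subset* contains each element independently with probability $\lambda$, independently of the sample. Lemmas A1–A4 are proved in Appendix C.

The three constructions share the following conventions. All true labels are $+1$. Each input has an independent uniform coordinate in $[0,1]$, so single points have probability zero. Certain subsamples are declared *good*, and each of these has an *error set*. Its hypothesis predicts $-1$ exactly on that set, with its own $k$ points removed. Every other hypothesis predicts $-1$ everywhere and has risk $1$. A good hypothesis with $\hat R_I=0$ classifies the whole sample correctly and has $\pi_I=(1-R_I)^N$.

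**Proof (Theorem 2).** Define $\varepsilon$ by $(1-\varepsilon)^N=\alpha/\big(4\binom nt\big)$. Since $\binom nt\ge(n/t)^t$ and $(t/n)\ln(n/t)\le1$,
$$\varepsilon\ge1-e^{-(t/n)\ln(n/t)}\ge\frac{t\ln(n/t)}{2n}.$$
Take $\theta=\varepsilon$ and $\gamma=(\ln m)/(1-\varepsilon)$. For fixed $k$ and $\alpha$ we have $\varepsilon\to0$, so $\gamma=O(\ln n)$.

Each input has the following independent components: a fair coin that says whether it is a *marker*, a uniform tag in $[n^3]$, and a Bernoulli$(\varepsilon)$ bit $\omega_u$ for every $t$-subset $u$ of $[n^3]$. A subsample is good if it has exactly $t$ markers, their tags form a $t$-set $u$, and its other $k-t$ points have $\omega_u=1$. Its error set is $\{\omega_u=1\}$, so its risk is $\varepsilon$.

By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-n/18}-1/n$ the tags are distinct and there are $n_1\ge n/3$ markers and $n_2\ge n/3$ other points. Condition on such coins and tags.

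Call a set $T$ of $t$ markers, with tag set $u$, *successful* if exactly $k-t$ samples outside $T$ have $\omega_u=1$ and none of them is a marker. Different sets use different bits, so they succeed independently. The expected number of successes is
$$\binom{n_1}t\binom{n_2}{k-t}\varepsilon^{k-t}(1-\varepsilon)^N\ \ge\ \frac\alpha4\,(3e)^{-t}\left(\frac{n\varepsilon}{3k}\right)^{k-t}\ \ge\ S .$$
Hence some $T$ succeeds with probability at least $1-e^{-S}$.

For such a $T$, exactly one $I\supset T$ is good, and it has $\hat R_I=0$. The term of $T$ in the sum (3) is at least $1/(1+me^{-\gamma(1-\varepsilon)})=1/2$. Therefore
$$\alpha f_I(R)\ge\frac{\alpha}{2\binom nt}>(1-\varepsilon)^N=\pi_I.\qquad\square$$

**Proof (Lemma 1).** Let $A$ be a $\lambda$-random subset of $[n]$. Then
$$1\ge\mathbb E\sum_{I\subseteq A}w_I^A=\lambda^k\sum_I\mathbb E\,w_I^{A\cup I}\ge\lambda^k\sum_I\mathbb E\big[x_I\,\mathbb P\{w_I^{A\cup I}\ge x_I\mid Z_I\}\big].$$
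The event $w_I\ge x_I$ implies $w_I^{A\cup I}\ge x_I$. Applying Lemma A1 to the samples outside $I$ gives
$$\mathbb P\{w_I^{A\cup I}\ge x_I\mid Z_I\}\ge\mathbb P\{w_I\ge x_I\mid Z_I\}^\lambda .$$
This proves the first claim. For the second, take $\lambda=k/\beta$. $\square$

**Proof (Theorem 3).** Let $\beta=\ln(2m/\delta)$. Since $m\ge3^k$, we have $\beta\ge k$. Put
$$x_I=\sup\{x\ge0:\mathbb P\{w_I\ge x\mid Z_I\}\ge e^{-\beta}\}.$$
Then $\mathbb P\{w_I>x_I\mid Z_I\}\le e^{-\beta}\le\mathbb P\{w_I\ge x_I\mid Z_I\}$. By (A1) and Lemma 1, the failure probability is at most
$$me^{-\beta}+e^{-\Lambda}\delta\,(e\beta/k)^k=\delta/2+\delta/2.\qquad\square$$

**Proof (Theorem 4).** Let $n$ be large and put
$$K=\lfloor\sqrt n\rfloor,\quad q=K^{-1/4},\quad b=\lceil\ln^2K\rceil,\quad E=q\binom Kk,\quad D=\frac E{Kb}.\tag{A2}$$
A *hypergraph* is a finite family of $k$-sets, called edges, and its vertices are the elements of its edges. Fix a hypergraph $\Gamma$ with vertices in $[K]$. A *placement* of a hypergraph $G$ is a map from its vertices to $[K]$ that has fibers of size at most $b$ and sends every edge of $G$ onto an edge of $\Gamma$. A placement restricts to a placement of any subfamily.

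Call $\Gamma$ *rigid* if $|\Gamma|\le2E$ and every hypergraph of minimum degree at least $D$ has at most one placement. By Lemma A4, a random $\Gamma$ with edge probability $q$ is rigid with probability $1-o(1)$.

*The weights.* Let $\Gamma$ be rigid and put $G(r)=\{J:r_J<1\}$. Set $f_I(r)=1/(3E)$ if $I\in G(r)$ and $G(r)$ has a placement in which every vertex of $I$ is alone in its fiber. Otherwise set $f_I(r)=0$. Raising $r_J$ can only delete the edge $J$, so $f_I$ is nondecreasing in $r_J$ for $J\ne I$.

To bound the sum, let $G'$ be the family of sets with positive weight. If it is nonempty, it has a placement and hence at most $Kb$ vertices. Repeatedly delete a vertex of degree less than $D$ together with its edges. This deletes at most $KbD=E$ edges. The remaining hypergraph $G''$, if nonempty, has a unique placement $\chi$.

For each $I\in G''$, the placement that certifies its weight restricts to $\chi$. Every vertex of $G''$ is therefore alone in its fiber under $\chi$. So $\chi$ is injective and $|G''|\le|\Gamma|\le2E$. Thus $|G'|\le3E$ and $\sum_If_I\le1$.

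*The distribution.* Fix $c$ with $1-e^{-c}>\delta$, and let $\ell$ be the larger root of $E(\ell e^{-\ell})^k=c$. Then $\ell=\Theta(\ln n)$. Take $K$ disjoint cells of probability $\ell/n$ each. A subsample is good if its points lie in $k$ distinct cells that form an edge of $\Gamma$. Its error set is the union of these cells.

The probability that some cell holds more than $b$ samples is at most $K(e\ell/b)^b=o(1)$. Let $X$ count the cells holding exactly one sample. Since $K\ell e^{-\ell}=\Theta(K^{1/(4k)})\to\infty$, Lemma A3 shows that $X/(K\ell e^{-\ell})\to1$ in probability. Hence $q\binom Xk\to c$ in probability.

Draw $\Gamma$ independently of the sample. With probability at least $1-e^{-c}-o(1)$, it is rigid, no cell holds more than $b$ samples, and some edge consists of cells holding one sample each. By averaging, there is a fixed rigid $\Gamma$ for which the last two events hold with probability greater than $\delta$.

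On these events, sending each vertex of $G(R)$ to its cell is a placement. Let $I$ index the samples in the edge just found. Then $f_I(R)=1/(3E)$ and $\hat R_I=0$, so
$$\frac{\pi_I}{f_I(R)}=3E\Big(1-\frac{k\ell}n\Big)^N\le6Ee^{-k\ell}=\frac{6c}{\ell^k}.$$
Validity of (2) therefore requires $e^{-\Lambda}\delta\le6c\,\ell^{-k}$, which is the claim. $\square$

**Proof (Theorem 1(a)).** Theorem 3 gives the upper bounds, and Theorem 4 gives the lower bound for fixed $k$.

Suppose that $k\to\infty$ and $n/k\to\infty$. Fix $\eta\in(0,1)$ and apply Theorem 2 with $t=\lceil\eta k\rceil$ and $\alpha=e^{-\Lambda}\delta$. Validity of (2) forces $S$ to be at most a constant depending on $\delta$. Hence
$$\Lambda_{\rm mon}\ge(k-t)\big(\ln\ln(n/k)+\ln\eta\big)-O(k)=(1-\eta-o(1))\,k\ln\ln(n/k).$$
Since $\eta$ is arbitrary, the formula holds in this case too. Every sequence of values of $k$ has a subsequence that is constant or tends to infinity, which gives uniformity. $\square$

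**Proof (Lemma 2).** Let $\tilde f_I(r)$ be the supremum of $f_I$ as its own argument ranges over $[r_I,1]$, the others being fixed. This function is universally measurable, which suffices for our use. For any choice of $y_I\in[r_I,1]$, monotonicity gives
$$\sum_If_I\big(y_I,(r_J)_{J\ne I}\big)\le\sum_If_I(y)\le1.$$
Hence $\sum_I\tilde f_I\le1$. The new weights are symmetric, monotone, nonincreasing in their own argument, and at least $f_I$. Let $\tilde F$ be their common function. If $r_I\le r_J$, then
$$\tilde F(r_I;r_J,\dots)\ge\tilde F(r_J;r_J,\dots)\ge\tilde F(r_J;r_I,\dots),$$
so they are ordered. $\square$

**Proof (Lemma 3).** Call $I$ *rare* if $\mathbb P\{w_I\ge x\mid Z_I\}<e^{-\beta}$. This property depends only on $Z_I$. Let $u_I^A$ indicate that $I$ is the rare subset of $A$ with the smallest risk, with ties broken by a fixed order on $\mathcal I$. This is a stable weighting.

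If some rare set has weight at least $x$, then so does the rare set of smallest risk. The probability in question is thus at most
$$\sum_I\mathbb E\min\big[\mathbb P\{u_I=1\mid Z_I\},e^{-\beta}\big]\le e^{-\beta/2}\sum_I\mathbb E\big[\mathbb P\{u_I=1\mid Z_I\}^{1/2}\big].$$
Lemma 1 with $x_I=1$ and $\lambda=1/2$ bounds the last sum by $2^k$. $\square$

**Proof (Theorem 5).** By Lemma 2 we may assume that the weights are ordered. Let $H=\lceil\log_2m\rceil$. Given positive numbers $\beta_1,\dots,\beta_H$, put $x_I=2^{-j}$ for the smallest $j\in[H]$ such that
$$\mathbb P\{w_I\ge2^{-j}\mid Z_I\}\ge e^{-\beta_j},$$
and put $x_I=0$ if there is no such $j$. Outside the $H$ events of Lemma 3, $w_I\ge2^{-j}$ implies $x_I\ge2^{-j}$ for all $j\in[H]$. Then $w_I\le2x_I+1/m$ for all $I$. By (A1), the failure probability is at most
$$\sum_{j=1}^H2^ke^{-\beta_j/2}+e^{-\Lambda}\delta\Big(1+2\sum_I\mathbb Ex_I\Big).\tag{A3}$$

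Take all $\beta_j=\beta$, and note that $\beta\geq k$. The first sum equals $\delta/4$. By Lemma 1, the bracket is at most $3(e\beta/k)^k$. This proves (4).

Now fix $k\ge2$ and let $M=\lceil\beta\rceil=\Theta(\ln\ln n)$. Use $\beta_j=\beta_0:=2\ln(2^{k+3}M/\delta)$ for $j\le2M$, and $\beta_j=\beta$ otherwise. The first sum in (A3) is at most $\delta/2$, so it suffices to prove that $\sum_I\mathbb Ex_I=O(M^{k-1})$.

By Lemma 1, the variables $x_I\mathbb 1\{x_I\ge2^{-2M}\}$ contribute at most $(e\beta_0/k)^k=O(\ln^kM)=O(M)$. It remains to treat $y_I=x_I\mathbb 1\{x_I<2^{-2M}\}$. We save a factor $M$ by duplicating the hypotheses of a subsample.

*Duplication.* Put $\nu_0=2^M$. For $A\subseteq[n]$, sort the $k$-subsets of $A$ by risk, breaking ties by a fixed order. Form a list containing the risk of each of the first $\nu_0+1$ sets once, and the risk of each later set $M$ times. If the list has more than $m$ entries, put $v_I^A=0$ for all $I\subseteq A$. Otherwise pad it with ones to length $m$, and define:

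- $v_I^A=1/(\nu_0+1)$ for each of the first $\nu_0+1$ sets;
- $v_I^A=M$ times the weight that $F$ gives to an entry $R_I$ of the padded list, for each later set.

Then $v_I^A$ is a function of $Z_A$, and $\sum_{I\subseteq A}v_I^A\le2$.

*Comparison with the full sample.* Fix $I$ and the sample. Let $A$ consist of $I$ and a $\lambda$-random subset of its complement, where $\lambda=1/(4M)$. For $\tau\in[0,1]$, let $\nu(\tau)$ count the sets $J\ne I$ with $R_J\le\tau$, and let $c(\tau)$ count those among them that lie in $A$. By Lemma A2, for large $n$ and with probability at least $1/2$, we have $Mc(\tau)\le\nu(\tau)$ whenever $\nu(\tau)\ge\nu_0$.

Assume this event, and remove one copy of $R_I$ from the unpadded list. The number of remaining entries that are at most $\tau$ is at most
$$c(\tau)+(M-1)\max[0,c(\tau)-\nu_0]\le\nu(\tau).$$
Taking $\tau=1$ shows that the list is not too long. Taking $\tau<1$ shows that, after padding and sorting, its $m-1$ remaining entries dominate the sorted risks $(R_J)_{J\ne I}$. By symmetry and monotonicity, an entry $R_I$ receives weight at least $w_I$.

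Also $My_I\le M2^{-2M-1}\le1/(\nu_0+1)$. In both cases of the definition of $v_I^A$, therefore, $w_I\ge y_I$ implies $v_I^A\ge My_I$.

*Summation.* We have $\mathbb P\{w_I\ge y_I\mid Z_I\}\ge e^{-\beta}$. The second part of Lemma A1 gives
$$\mathbb P\{v_I^A\ge My_I\mid Z_I\}\ge\tfrac14e^{-2\lambda\beta}\ge\tfrac18 .$$
Averaging as in the proof of Lemma 1 yields $2\ge\lambda^k(M/8)\sum_I\mathbb Ey_I$. Hence $\sum_I\mathbb Ey_I\le16\cdot4^kM^{k-1}$, as required. $\square$

**Proof (Theorem 6).** Fix $c$ with $1-1/c-e^{-c/2}>\delta$. For large $n$, put
$$H=\big\lfloor\tfrac12\sqrt{\ln n}\big\rfloor,\qquad g=e^{\sqrt{\ln n}},$$
so that $g^H\le\sqrt n$. Let $\ell$ be the larger root of $He^{-\ell}\ell^{k-1}/(k-1)!=c$. Then $\ell=\Theta(\ln\ln n)$.

For $j\in[H]$, take pairwise disjoint regions $P_j$ and $B_j$ of probabilities $g^j/n$ and $\ell/n$, respectively. Independently of its region, each input has a uniform tag in $[n^3]$ and independent uniform variables $\omega_v\in[0,1]$, $v\in[n^3]$. Define $\varepsilon_j$ by $(1-\varepsilon_j)^N=c/g^j$.

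A subsample is good, of *level* $j$, if it consists of one point of $P_j$, with tag $v$ say, and $k-1$ points of $B_j$. Its error set is $B_j\cup\{\omega_v\le\varepsilon_j\}$, so its risk is
$$\theta_j=1-(1-\ell/n)(1-\varepsilon_j).$$
We have $\theta_1<\dots<\theta_H<\theta_{H+1}:=1$. Let $f$ be the average of the weights (1) over $\theta=\theta_1,\dots,\theta_H$, with $\gamma$ so large that $me^{-\gamma(\theta_{j+1}-\theta_j)}\le1$ for all $j\in[H]$.

With probability at least $1-1/c-o(1)$, all of the following hold:

- some $B_j$ contains exactly $k-1$ samples, by Lemma A3 and Chebyshev's inequality;
- every $P_j$ contains between $g^j/2$ and $2g^j$ samples, by Chebyshev's inequality;
- every $B_j$ contains at most $\ln n$ samples, by Markov's inequality, since $H\ell/\ln n\to0$;
- the tags are distinct.

Condition on such regions and tags, and fix $j$ as in the first item. The number of good sets of level at most $j$ is at most
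$$2g^j+\sum_{i<j}2g^i(\ln n)^{k-1}\le3g^j .$$
Each set of level $j$ therefore has weight at least $1/(H(3g^j+1))\ge1/(4Hg^j)$.

There are at least $g^j/2$ sets of level $j$, and each contains all the samples of $B_j$. They use different variables $\omega_v$, so each has $\hat R_I=0$ independently with probability $c/g^j$. With probability at least $1-e^{-c/2}$ one of them does, and for that set
$$\frac{\pi_I}{f_I(R)}\le4cH\Big(1-\frac\ell n\Big)^N\le8cHe^{-\ell}=\frac{8c^2(k-1)!}{\ell^{k-1}}.$$
For large $n$, this happens with overall probability greater than $\delta$. Validity of (2) thus requires $\Lambda\ge(k-1)\ln\ell-O(1)$. $\square$

## Appendix C. Technicalities

The first lemma is a consequence of Shearer's inequality [15] in its relative entropy form. We include the argument.

**Lemma A1.** *Let $W=(W_1,\dots,W_N)$ have law $\mu^N$, and let $A$ be an independent $\lambda$-random subset of $[N]$. Let $\mathcal D$ be an event of positive probability determined by $W$, and let $\mathcal E$ be determined by $(A,W_A)$.*

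1. *If $\mathbb P\{\mathcal E\mid\mathcal D\}=1$, then $\mathbb P\{\mathcal E\}\ge\mathbb P\{\mathcal D\}^\lambda$.*
2. *If $\mathbb P\{\mathcal E\mid\mathcal D\}\ge1/2$, then $\mathbb P\{\mathcal E\}\ge\mathbb P\{\mathcal D\}^{2\lambda}/4$.*

**Proof.** Let $Q$ be the law of $W$ given $\mathcal D$. The chain rule gives
$$-\ln\mathbb P\{\mathcal D\}=\mathrm{KL}(Q\|\mu^N)=\sum_i\kappa_i,$$
where $\kappa_i$ is the expected divergence from $\mu$ of the $Q$-law of $W_i$ given $W_1,\dots,W_{i-1}$. By convexity, conditioning on fewer variables cannot increase this expectation. Thus $\mathrm{KL}(Q_A\|\mu^A)\le\sum_{i\in A}\kappa_i$ for each fixed $A$.

Put $a=\mathbb P\{\mathcal E\mid\mathcal D\}$ and $p=\mathbb P\{\mathcal E\}$. Averaging over $A$ and applying the data processing inequality gives $\mathrm{kl}(a\|p)\le-\lambda\ln\mathbb P\{\mathcal D\}$, where $\mathrm{kl}$ is the binary divergence. The claims follow from $\mathrm{kl}(1\|p)=-\ln p$ and $\mathrm{kl}(a\|p)\ge-a\ln p-\ln2$. $\square$

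**Lemma A2.** *Let the integer $M$ be large enough in terms of $k$, and put $\lambda=1/(4M)$. Fix $I\in\mathcal I$ and list the other sets as $J_1,\dots,J_{m-1}$. Let $A$ consist of $I$ and a $\lambda$-random subset of its complement. With probability at least $1/2$,*
$$|\{i\le\nu:J_i\subseteq A\}|\le\nu/M\qquad\text{for all }2^M\le\nu\le m-1.$$

**Proof.** Let $\nu=2^a$ with $a\ge M$, and consider the first $\min[\nu,m-1]$ sets. Call an index outside $I$ *heavy* if it lies in more than $\nu^{1-1/(2k)}$ of them. There are at most $k\nu^{1/(2k)}$ heavy indices. Hence at most $(2k)^k\sqrt\nu\le\lambda\nu/2$ of the sets consist only of heavy indices and elements of $I$.

Assign each remaining set to one of its non-heavy indices outside $I$, and let $d_i$ be the number assigned to $i$. The sum $\sum_id_i\mathbb 1\{i\in A\}$ has mean at most $\lambda\nu$ and variance at most $\lambda\nu^{2-1/(2k)}$. By Chebyshev's inequality, it exceeds $3\lambda\nu/2$ with probability at most $16M2^{-a/(2k)}$.

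For large $M$, these probabilities sum to at most $1/2$ over $a\ge M$. Outside these events the count is at most $2\lambda\nu$ at every such power of two. It is therefore at most $4\lambda\nu=\nu/M$ for every $\nu\geq2^M$. $\square$

**Lemma A3.** *Fix an integer $i\geq1$. Among $K$ disjoint regions of probability $\ell/n$ each, where $0<\ell=O(\ln n)$, let $X$ count those containing exactly $i$ samples. As $n\to\infty$,*
$$\mathbb EX=(1+o(1))Ke^{-\ell}\ell^i/i!,\qquad \mathrm{Var}\,X\le\mathbb EX+o\big((\mathbb EX)^2\big).$$

**Proof.** The probabilities for one given region and for two given regions are
$$\binom ni\Big(\frac\ell n\Big)^i\Big(1-\frac\ell n\Big)^{n-i}\quad\text{and}\quad\binom ni\binom{n-i}i\Big(\frac\ell n\Big)^{2i}\Big(1-\frac{2\ell}n\Big)^{n-2i}.$$
Since $\ell^2/n\to0$, they are asymptotic to $e^{-\ell}\ell^i/i!$ and to its square. $\square$

**Lemma A4.** *Fix $k\ge2$ and use the parameters (A2). Include each $k$-subset of $[K]$ in $\Gamma$ independently with probability $q$. Then $\Gamma$ is rigid with probability $1-o(1)$.*

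**Proof.** Chebyshev's inequality gives $|\Gamma|\le2E$ with probability $1-o(1)$. Note that $D=\Theta(qK^{k-1}/b)$.

Suppose that a hypergraph $G$ of minimum degree at least $D$ has two different placements $\chi$ and $\chi'$. It has at most $Kb$ vertices. Let $W$ be the set of vertices on which the placements differ, and put $t=|W|$.

If an edge $J$ contains $v\in W$ and $\chi(J)=\chi'(J)$, then it contains another vertex $v'$ with $\chi(v')=\chi'(v)$. For given $v$ there are at most $b(Kb)^{k-2}$ such edges, which is at most $D/2$ for large $K$. Thus at least $tD/(2k)$ edges meet $W$ and have two different images.

Under either map, a $k$-subset of $[K]$ is the image of at most $b^k$ edges. We can therefore greedily choose
$$u=\big\lceil tD/(8kb^k)\big\rceil$$
of these edges so that their $2u$ images are distinct. All these images belong to $\Gamma$.

We now count the possible witnesses. The list of pairs $(\chi(v),\chi'(v))$, $v\in W$, has at most $K^{2t}$ possibilities. Record each chosen edge as the set of pairs of its vertices. One of these pairs is in the list, and the others are in the list or on the diagonal of $[K]^2$. There are thus at most $t(t+K)^{k-1}\le t(2Kb)^{k-1}$ possible records. The $u$ records are distinct and determine the $2u$ images. The probability that a witness exists is at most
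$$\sum_{t=1}^{Kb}K^{2t}\left(\frac{e\,t(2Kb)^{k-1}q^2}{u}\right)^{u}.$$
The expression in parentheses is $O(qb^{2k})$, so it is at most $1/2$ for large $K$. Also $u\ge t\sqrt K$ for large $K$, because $k\ge2$. The sum is therefore at most $\sum_{t\ge1}\big(K^22^{-\sqrt K}\big)^t=o(1)$. $\square$
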